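# Algebraic Multi-Level Theory: A Dichotomy for Closed Classes of Locally Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symmetric systems assembled from positive semidefinite elements of bounded size, with a fixed number of unknowns per node and no restriction on how the elements are placed or weighted. For a class of elements closed under assembly, elimination and Dirichlet conditions, one inequality is decisive: whether the strength of connection of a node to a set of nodes is subadditive in the set, up to a constant. If it is, a randomized black-box multi-level algorithm solves every polynomially conditioned system of the class with $N$ nonzeros in $N^{1+o(1)}\log(1/\varepsilon)$ exact arithmetic operations. If it is not, general polynomially conditioned sparse systems with polynomially bounded integer entries reduce to the class with logarithmic overhead, given one suitable element for each problem size.

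## Content

1. Introduction
2. Classes of Locally Positive Definite Matrices
3. Interpolation from Pairs
4. The Multi-Level Solver
5. Classes That Are Not Subadditive
6. Concluding Remarks

## 1. Introduction

This paper determines which kinds of local equations can be solved fast with no help from geometry, short of a fast solver for all sparse systems. The question comes from Brandt's algebraic multigrid (AMG) theory [5], one of whose aims was to delimit the problems that multi-level methods can handle. That theory is set up for *locally positive definite* matrices, whose energy is a sum of squares of linear forms in few unknowns. Its explicit interpolation rules are derived for matrices of positive type. They rest on the fact that the connection of an unknown to the coarse level can be measured by adding up its connections to individual coarse unknowns [5, §4.3]. For more general forms, which may not even be known, pre-relaxation or geometry is proposed [5, §4.5]. The "block positive type" case is left aside [5, §5.1].

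Particular classes have since been settled in both directions. Nearly linear solvers exist for diagonally dominant matrices [17], for M-matrices and related matrices of factor width two [4], [8], and for connection Laplacians [13]. Kyng and Zhang [14] showed that two-commodity Laplacians, planar-embedded trusses with crossing bars, and total variation matrices are as hard as general linear systems; see also [9].

We treat all closed classes at once, and show that the additivity used in [5] is the dividing line. If strength of connection is subadditive up to a constant, polynomially conditioned systems of the class are solvable in almost linear work. Otherwise the class is as hard as general sparse systems. The precise statement is Theorem 2.1. Closure under elimination is part of the hypothesis, so a condensed super-element counts as one element, as it would on a coarse level.

The solver uses only products with the matrix and its diagonal blocks. It therefore also applies to any matrix that is spectrally equivalent to an *unknown* matrix of a subadditive class. For an unknown graph Laplacian, the earlier bound known to us is $\tilde O(n^2)$ for $n$ unknowns [10].

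The main step (Sec. 3) is to show that, in a subadditive class, every Schur complement is within a polylogarithmic factor of a sum of two-node forms. Iterating the hypothesis directly would lose a power of $n$. We avoid this by an extension theorem, proved by induction on the number of unknowns per node. Sec. 4 shows that the resulting structure can be learned from test vectors, one frequency band at a time. Sec. 5 gives the reduction.

Several tools are borrowed. Combining rules and patching come from universal algebra and constraint satisfaction [2], [11], [18]. Extension by averaging over random partitions is due to Lee and Naor [15], and the Gaussian argument of Sec. 3.4 follows Johnson and Lindenstrauss [12]. Grouping unknowns by their test vectors is the idea of bootstrap AMG [6]. Recovering a preconditioner by matrix multiplicative weights is done in [10]. Our sequence of levels resembles the inverse chains of [16], and the encoding of equations by additions follows [14].

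## 2. Classes of Locally Positive Definite Matrices

### 2.1 Closed classes

The unknowns are grouped into *nodes*, each carrying a vector in $\mathbb R^q$, with $q$ fixed. We identify a symmetric matrix $Q$ with the form $Q(u)=u^TQu$. Inequalities between matrices are inequalities between forms, and $\langle X,Y\rangle=\operatorname{tr}XY$.

A set $\mathcal C$ of positive semidefinite forms, each on finitely many nodes, is a *closed class* if it contains a positive definite form and is closed under three operations:

(a) *Assembly:* forming $\sum_k w_kQ_k$ with $w_k\ge0$, the arguments of each $Q_k$ being placed at arbitrary nodes, with repetitions allowed.

(b) *Elimination:* minimizing over the values at some nodes.

(c) *Clamping:* setting the values at some nodes to zero.

By (b), $\mathcal C$ contains a positive definite one-node form.

A matrix $A$ on $n$ nodes is *$r$-local in $\mathcal C$* if it is a sum of members of $\mathcal C$, called *elements*, with at most $r$ nodes each. Merging elements on the same nodes leaves at most $n^r$ of them. If $D$ is the block diagonal of such an $A$, then $A\le rD$.

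For any positive definite $A$, let $\kappa(A)$ be the least $\kappa$ with $D\le\kappa A$. To solve $Ax=b$ *to accuracy* $\varepsilon\le\frac12$ is to find $x$ with $\|x-A^{-1}b\|_A\le\varepsilon\|A^{-1}b\|_A$. Work is counted in exact real operations, including comparisons, square roots and Gaussian random numbers.

### 2.2 Strength of connection

Given a form $Q$, a node $i$ and a set $Y$ of other nodes, the *strength of connection* of $i$ to $Y$ is the $q\times q$ matrix defined by

$$S(i,Y)(v)=\min\{Q(u):\ u_i=v,\ u=0\text{ on }Y\}.$$

The class $\mathcal C$ is *subadditive* if there is a constant $K$ such that

$$S(i,Y\cup Z)\le K\,[\,S(i,Y)+S(i,Z)\,] \tag{2.1}$$

for every $Q\in\mathcal C$, every node $i$ and all disjoint sets $Y,Z$ of other nodes.

**Theorem 2.1.** *Let $\mathcal C$ be a closed class.*

*(i) Suppose $\mathcal C$ is subadditive, and fix $r$. Let $A$ be positive definite with $n$ nodes and $N$ nonzeros, and let $A_0\le A\le s_0A_0$ for some $A_0$ that is $r$-local in $\mathcal C$. Given $A$, $s_0$ and a bound $\kappa\ge\max(2,\kappa(A))$, a randomized algorithm solves $Ax=b$ to accuracy $\varepsilon$, with probability at least $1-1/(2n)$, in*

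$$N\,\sigma^{O(1)}\exp\!\big(O(\sqrt{\log\kappa\,\log\sigma}\,)\big)\log(1/\varepsilon),\qquad \sigma=2+s_0\log(n\kappa), \tag{2.2}$$

*operations. The constants depend only on $q,r,K$. For $\kappa\le N^{O(1)}$ and $s_0\le N^{o(1)}$, the work is $N^{1+o(1)}\log(1/\varepsilon)$.*

*(ii) Suppose $\mathcal C$ is not subadditive, and fix $c$. For each $N\ge2$ there is a four-node form $P\in\mathcal C$ with the following property. Let $M$ be an integer matrix with at most $N$ nonzeros, of modulus at most $N^c$, and with $M^TM\ge N^{-c}I$. From $P$ and $M$ one can build, in $O(N\log N)$ operations, a positive definite matrix $A$ that is $4$-local in $\mathcal C$, has $O(N\log N)$ nonzeros, and has $\kappa(A)\le N^{O(1)}$. Solving $M^TMx=b$ to accuracy $\varepsilon$ then takes $O(\log(1/\varepsilon))$ solves with $A$ to accuracy $\frac14$, with $O(N\log N)$ further operations per solve.*

### 2.3 Examples

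Suppose a map $\varphi:\mathbb R^q\times\mathbb R^q\to\mathbb R^q$ satisfies $\varphi(a,0)=\varphi(0,a)=0$ and $\varphi(a,a)=a$. Apply it node by node, and suppose that the generators of $\mathcal C$ satisfy

$$Q(\varphi(u,u'))\le K\,[\,Q(u)+Q(u')\,]. \tag{2.3}$$

This inequality survives (a)–(c). Applied to the minimizers defining $S(i,Y)$ and $S(i,Z)$, it gives (2.1).

For finitely many generators it suffices that $\varphi$ be Lipschitz and send any two null vectors of a generator to a null vector. Indeed, each generator is comparable to the squared distance from its null space.

**Example 2.1.** The map $\varphi(a,b)=a\min(1,|b|/|a|)$ gives (2.3), with one constant, for all one-node forms and all elements $|u_i-\gamma Uu_j|^2$ with $\gamma$ real and $U$ orthogonal. This covers positive type matrices, matrices of factor width two, and connection Laplacians.

**Example 2.2.** Write $u_i=(y_i,z_i)\in\mathbb R\times\mathbb R^{q-1}$. Take the elements $|u_i|^2$, $|u_i-u_j|^2$, $|z_i-z_j|^2$, and finitely many reaction terms $(y_i-\ell^Tz_i)^2$ with $|\ell|\le1$. Let $\bar y$ be $y$ truncated to $[-|z|,|z|]$, and let $\theta=\min(1,|z'|/|z|)$. The Lipschitz map

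$$\varphi\big((y,z),(y',z')\big)=\big(\theta\bar y+\operatorname{median}(y-\bar y,\,y'-\bar y',\,0),\ \theta z\big)$$

shows that this class is subadditive. These systems need not be block diagonally dominant.

**Example 2.3.** Let $q=1$, with finitely many generators. The class is subadditive if and only if the null space of each generator is defined by equations in at most two unknowns each. Sufficiency follows from the map of Example 2.1. For necessity, apply the induction of Lemma 3.2 below to null vectors, using (2.1) in place of a rule. In particular the forms $(2u_i-u_j-u_k)^2$, met in [5, §4.5], fall under part (ii).

**Example 2.4.** Let $q=2$ and let $f_1,f_2,f_3$ be pairwise independent linear functionals. The form

$$f_1(u_i-u_j)^2+f_2(u_j-u_k)^2+f_3(u_j-u_l)^2$$

has $S(i,\{k\})=S(i,\{l\})=0$, but $S(i,\{k,l\})\ne0$. Thus edges with general semidefinite matrix weights also fall under part (ii).

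## 3. Interpolation from Pairs

Call a matrix *pairwise* if its form is a sum of squares of linear forms, each involving at most two nodes. Call $H$ *$s$-pairwise* if $H\le B\le sH$ for some pairwise $B$. The goal of this section is Theorem 3.2, which says that all Schur complements in a subadditive class are $s$-pairwise with $s$ polylogarithmic. We first prove a maximum-norm version.

### 3.1 Networks and rules

A *network* has $n\ge2$ nodes $i$, carrying finite-dimensional real spaces $V_i$, and finitely many *edges* $e$. An edge is a set of at most $r$ nodes together with a norm $\|\cdot\|_e$ on the product of their spaces. Every node lies in an edge. A *field* is a vector $u=(u_i)$, and its norm is $\|u\|=\max_e\|u\|_e$.

A *rule* is a family of maps $\varphi_i:V_i\times V_i\to V_i$ with $\varphi_i(a,0)=\varphi_i(0,a)=0$ and

$$\|\varphi(u,u')\|_e\le K(\|u\|_e+\|u'\|_e)\qquad\text{for all }u,u',e. \tag{3.1}$$

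The network is *$K$-tame* if for every node $i$ and every $v\in V_i$ there is a rule with $\varphi_i(v,v)=v$.

**Lemma 3.1.** *If the edge norms are square roots of positive definite members of a class satisfying (2.1), the network is $\sqrt K$-tame.*

*Proof.* Fix $i$ and $v\ne0$. Regard each value $\varphi_j(a,b)$ as the unknown at a new node $(j,a,b)$. Prescribe the value $v$ at $(i,v,v)$, and $0$ wherever $a=0$ or $b=0$. We want $Q_e(\varphi(u,u'))\le K[Q_e(u)+Q_e(u')]$ for all $e,u,u'$.

Take finitely many of these inequalities, with nonnegative weights. The weighted sum of their left sides is a form $Q\in\mathcal C$ on the new nodes. Let $Y$ consist of the new nodes with $a=0$, and $Z$ of those with $a\ne0$, $b=0$. The assignments $(j,a,b)\mapsto a$ and $(j,a,b)\mapsto b$ vanish on $Y$ and on $Z$ respectively, and both equal $v$ at $(i,v,v)$. By (2.1), some $\varphi$ with the prescribed values satisfies the weighted sum of the inequalities.

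The inequalities are convex in $\varphi$, so the minimax theorem gives a $\varphi$ satisfying the whole finite list. Since the $Q_e$ are definite, each unknown is confined to a compact set by one inequality. Tychonoff's theorem completes the proof. ∎

Now let values $t_l$ be prescribed on a set of *terminals*. The other nodes are *free*. The data are *consistent with bound* $m$ if every set of at most two terminals is matched by a field of norm at most $m$.

**Lemma 3.2.** *In a $K$-tame network, if the data are consistent with bound $m$, then any $k$ terminals are matched by a field of norm at most $C(k,K)m$.*

*Proof.* Write the terminals as $Y\cup\{j,l\}$. By induction choose fields $u^1,u^2,u^3$ matching the data on $Y\cup\{j\}$, $Y\cup\{l\}$ and $\{j,l\}$. The fields $u^2-u^1$ and $u^3-u^1$ take a common value $v$ at $l$. The first vanishes on $Y$ and the second at $j$. For a rule with $\varphi_l(v,v)=v$, the field $u^1+\varphi(u^2-u^1,u^3-u^1)$ matches all $k$ values. ∎

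**Theorem 3.1.** *In a $K$-tame network whose free nodes have dimension at most $q$, data consistent with bound $1$ extend to a field of norm at most $C(\log 2n)^{2^q-1}$. The constant $C$ depends only on $q,r,K$.*

The proof occupies Secs. 3.2 and 3.3, where $C$ denotes any constant of this kind. We may assume there are at least two terminals. Define

$$|a|_i=\min\{\|u\|:u_i=a\},\qquad \|(a,b)\|_{ij}=\min\{\|u\|:u_i=a,\ u_j=b\},$$

and put $|a|_{ij}=\|(a,0)\|_{ij}$. The norm of a pair $p=(a,a')$ of values at one node means the sum of the two norms.

We *saturate* the network by replacing its edges with all pairs $ij$, carrying the norms $\|\cdot\|_{ij}$. Rules remain rules, as one sees by applying them to minimizing fields. The norm of a field does not increase. By Lemma 3.2 it decreases by at most a factor $C$, and for $r=2$ it is unchanged. The derived norms are unchanged too, and they remain so on restricting a saturated network to any two or more of its nodes.

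In a saturated network every rule satisfies

$$|\varphi_i(p)|_i\le K|p|_i,\qquad |\varphi_i(p)-\varphi_i(p')|_{ij}\le K\big(|p-p'|_{ij}+2|p|_i\big). \tag{3.2}$$

For the second inequality, extend $p$ to two minimizing fields, with values $p''$ at $j$. Then apply (3.1) on the edge $ij$ to $(p,p'')$ and to $(p',p'')$, and subtract.

For distinct nodes of positive dimension, let $\eta(i,j)\in(0,1]$ be the least $\eta$ such that $|a|_i\le\eta|a|_{ij}$ on $V_i$ and $|b|_j\le\eta|b|_{ji}$ on $V_j$. Then *$\log(1+\eta)$ is a metric*. To see this, let $\|u\|\le1$ and $u_k=0$. There is a field $w$ with $w_j=u_j$ and $\|w\|\le\eta(j,k)$. Since $u-w$ vanishes at $j$,

$$|u_i|_i\le\eta(j,k)+\eta(i,j)\big(1+\eta(j,k)\big).$$

### 3.2 Small clusters

**Lemma 3.3.** *Let $q\ge1$ and assume Theorem 3.1 for $q-1$. There is $\eta_0=\eta_0(q,K)>0$ with the following property. Suppose all free nodes of a saturated $K$-tame network have dimension $q$, and any two of them satisfy $\eta(i,j)\le\eta_0$. Then data consistent with bound $1$ extend to a field of norm at most $C(\log2n)^{2^{q-1}-1}$.*

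*Proof.* Until $\eta_0$ is fixed in Step 4, the constants do not depend on $\eta_0\le1/(2q)$.

*Step 1: a root.* Fix a free node $o$. By Lemma 3.2, any $q+1$ terminals are matched by a field of norm at most $C$. Helly's theorem in $V_o$ then gives a value at $o$ that is consistent, with bound $C$, with every terminal. If $o$ is the only free node, we are done.

Otherwise subtract from the data a field of norm at most $C$ that takes this value at $o$. Applying Lemma 3.2 again, we obtain:

$$\text{any two terminals are matched by a field of norm}\le C\text{ that vanishes at }o. \tag{3.3}$$

*Step 2: common coordinates.* Extend the vectors of an Auerbach basis of $V=V_o$ to fields of norm $1$. This defines a linear map $a\mapsto Ja$ with $(Ja)_o=a$ and $\|Ja\|\le q|a|_o$.

For a free node $i$, subtract from $Ja$ a minimizing field with the same value at $i$. This gives

$$|a|_o\le|(Ja)_i|_i+\eta_0\big(q|a|_o+|(Ja)_i|_i\big),$$

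and hence $|a|_o\le4|(Ja)_i|_i$. We may therefore identify every free $V_i$ with $V$, so that $Ja$ is constant on the free nodes. All the norms $|\cdot|_i$ at free nodes are then equivalent within a factor $C$.

Let $\Omega$ be the convex hull of the values at free nodes of all fields with $\|u\|\le1$ and $u_o=0$. It is a symmetric convex body, and $|a|_o\le4\eta_0$ on it. By John's theorem choose a Euclidean norm $|\cdot|$ whose unit ball is within a factor $C$ of $\Omega/\eta_0$. Then

$$\|Ja\|\le C|a|,\qquad |u_i-u_j|\le C\eta_0\|u\|\quad(i,j\text{ free}). \tag{3.4}$$

The second bound follows by considering $u-Ju_o$.

We claim that every rule satisfies

$$|\varphi_i(p)-\varphi_j(p')|\le C\big(|p-p'|+\eta_0|p|\big)\qquad(i,j\text{ free}). \tag{3.5}$$

Write $p=(a,a')$, and let $u$ be a field vanishing at $o$. Apply (3.4) to the field $\varphi(Ja+u,Ja')$. For every free $k$,

$$|\varphi_k(p+(u_k,0))-\varphi_o(p)|\le C\eta_0(|p|+\|u\|).$$

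The same holds for increments in the second argument. Taking $u=0$ shows that changing the node costs at most $C\eta_0|p|$. By Carathéodory's theorem, each component of $p'-p$ is a sum of at most $q+1$ such increments $u_k$, with $\|u\|\le C|p-p'|/\eta_0$. Adding the estimates gives (3.5). In particular $|\varphi_i(p)|\le C|p|$.

*Step 3: a network of differences.* For free $i$ and any $j\ne i$, put $[b]_{ij}=\max(|b|_{ij},|b|)$. By (3.2) and (3.5),

$$[\varphi_i(p)-\varphi_i(p')]_{ij}\le C\big([p-p']_{ij}+|p|\big). \tag{3.6}$$

If $j$ is also free, subtracting $Ju_j$ from a field $u$ shows that $[u_i-u_j]_{ij}\le C\|u\|$. Applied to $u=\varphi(Ja,Ja')$, this gives

$$[\varphi_i(p)-\varphi_j(p)]_{ij}\le C|p|. \tag{3.7}$$

For each terminal $l$, choose by (3.3) a field $u^l$ matching $t_l$. Form a new network on the same free nodes, as follows. Each free $i$ is joined to every other free $j$. For each old terminal $l$, it is also joined to a new terminal $(i,l)$, with space $V$ and prescribed value $u^l_i$. The edge norms are

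$$\max\big([b-c]_{ij},|b|,|c|\big),$$

where $j=l$ on the edge to $(i,l)$.

Use $\varphi_i$ also at $(i,l)$. Then (3.5)–(3.7) show that the new network is $C$-tame.

Its data are consistent with bound $C$. Given two new terminals $(i,l)$ and $(j,l')$, use on the free nodes a field $u$ from (3.3) matching $t_l$ and $t_{l'}$. Give every other new terminal the value at its neighbor. The two remaining edges are controlled because $u-u^l$ vanishes at $l$ and $u-u^{l'}$ vanishes at $l'$.

Conversely, an extension $c$ of norm $m$ in the new network gives one of norm $C(m+1)$ in the old. This follows from

$$\|(c_i,c_j)\|_{ij}\le[c_i-c_j]_{ij}+C|c_j|,\qquad \|(c_i,t_l)\|_{il}\le[c_i-u_i^l]_{il}+\|u^l\|.$$

*Step 4: splitting.* If $q=1$, each $[\cdot]_{ij}$ is the absolute value divided by an edge length. The data are bounded by $C$ and are $C$-Lipschitz for the shortest-path metric. McShane's extension, followed by truncation, finishes the proof.

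Let $q\ge2$. We shall find projections $P_i\ne0,I$ of $V$, one for each free node, such that

$$|P_ib|\le C|b|,\qquad[P_ib]_{ij}\le C[b]_{ij},\qquad[(P_i-P_j)b]_{ij}\le C|b|, \tag{3.8}$$

the last inequality being required when $j$ is free.

This will suffice. Use $P_i$ also at $(i,l)$. Then $P$ and $I-P$ are bounded in every edge norm of the new network. Restricting the node spaces to the ranges of $P$, or of $I-P$, gives two networks with node dimensions at most $q-1$. They are $C$-tame, with rules $P\varphi$ and $(I-P)\varphi$, and the projected data are consistent with bound $C$. We extend in each by the induction hypothesis and add the results.

To construct the projections, let $\delta>0$ be small and put $\eta_0=\delta^2$. If every norm $[\cdot]_{ij}$ varies by a factor at most $\delta^{-2}$ on the unit sphere, one fixed coordinate projection satisfies (3.8).

Otherwise some $[\cdot]=[\cdot]_{i_0j_0}$ varies by more. Let $\Gamma$ be its maximum on the unit sphere, and let $v$ be a unit vector where it is least. Thus $1\le[v]\le\delta^2\Gamma$. By duality there is a unit vector $f$ with $|f^Tb|\le[b]/\Gamma$ for all $b$. Take a rule with $\varphi_{i_0}(v,v)=v$. By (3.6), for bounded $p$ and $0\le\alpha,\beta\le1$,

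$$\big|f^T\big(\varphi_{i_0}(p+(\alpha v,\beta v))-\varphi_{i_0}(p)\big)\big|\le C\delta^2. \tag{3.9}$$

The maps $\varphi_i$ need not be measurable. We therefore first round their argument to a common lattice, so fine that the rounding error is at most $\eta_0$ in every $[\cdot]_{ij}$. On bounded sets this preserves (3.5)–(3.7) and (3.9), with $|p|$ replaced by $1$.

Let $\psi_i$ be the convolution of the rounded $\varphi_i$ with a smooth probability density, supported in a ball of radius $\delta$, whose gradient has $L^1$ norm at most $C/\delta$. Write $\partial_1,\partial_2$ for the Jacobians in the two arguments, and define

$$E_i=\int_0^1\big\{(\partial_1+\partial_2)\psi_i(\tau v,\tau v)-\partial_1\psi_i(\tau v,0)-\partial_2\psi_i(0,\tau v)\big\}\,d\tau .$$

Putting the derivatives on the density, (3.5) gives

$$\|E_i\|\le C,\qquad\|E_i-E_j\|\le C\delta.$$

By (3.9), the rows $f^T\partial_1\psi_{i_0}$ and $f^T\partial_2\psi_{i_0}$ at all points used in the integral are within $C\delta$ of their values at the origin. Those values cancel, so $|f^TE_{i_0}|\le C\delta$. On the other hand,

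$$E_{i_0}v=\psi_{i_0}(v,v)-\psi_{i_0}(v,0)-\psi_{i_0}(0,v)+\psi_{i_0}(0,0)=v+O(\delta).$$

Hence $|\det E_i|\le C\delta$ and $|\det(E_i-I)|\le C\delta$ for every $i$. For small $\delta$, each $E_i$ has an eigenvalue within $\frac14$ of $0$ and another within $\frac14$ of $1$.

We also have

$$[E_ib]_{ij}\le(C/\delta)[b]_{ij},\qquad[(E_i-E_j)b]_{ij}\le(C/\delta)|b|. \tag{3.10}$$

The second bound follows from (3.7). For the first, let $|b|=1$. The derivative of the density in the direction $(b,0)$ integrates to zero on each line in that direction. On each such line we may therefore subtract the value of $\varphi_i$ at one point. By (3.6), the differences that remain have norm at most $C([b]_{ij}+1)\le2C[b]_{ij}$. The direction $(0,b)$ is treated alike.

Choose a circle about $0$, with radius in $[\frac13,\frac23]$, at distance at least $1/(6q+6)$ from the spectrum of $E_{i_0}$. Now fix $\delta$, depending only on $q$ and $K$, so small that the preceding statements hold and $|\det(zI-E_i)|\ge1/C$ on this circle for all $i$. Let $P_i$ be the spectral projection of $E_i$ for the inside of the circle. It is real and differs from $0$ and $I$.

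By the Cayley–Hamilton theorem, the resolvent on the circle is a polynomial in $E_i$ of degree less than $q$, with bounded coefficients. So is $P_i$. By the resolvent identity, $P_i-P_j$ is a combination, with bounded coefficients, of the matrices $E_i^\alpha(E_i-E_j)E_j^\beta$ with $0\le\alpha,\beta<q$. Thus (3.10) yields (3.8). ∎

### 3.3 Proof of Theorem 3.1

Saturate the network and use induction on $q$. For $q=0$ there is nothing to extend. For $q\ge1$, call the free nodes of dimension exactly $q$ *top nodes*, and let $\eta_0=\eta_0(q,4K)$.

We use the following result [3], [15]. For every $\Delta>0$, a metric space $(X,\rho)$ with at most $n$ points has a random partition into sets of diameter at most $\Delta$, which separates $i$ from $j$ with probability $O(\log 2n)\,\rho(i,j)/\Delta$.

Apply it to the top nodes with the metric $\log(1+\eta)$. We obtain clusters within which $\eta\le\eta_0/2$, and

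$$\Pr(i,j\text{ are separated})\le C\eta(i,j)\log2n. \tag{3.11}$$

Fix a partition. We weaken each edge $ij$ between different clusters so that it passes through a node of lower dimension. Write $\eta=\eta(i,j)$. After exchanging $i$ and $j$ if necessary, there is $a\in V_i$ with $|a|_i=1$ and $|a|_{ij}=1/\eta$. Take a functional $f$ of norm $1$ with $f(a)=1$, and put $\pi b=b-f(b)a$. Then

$$|\pi b|_i\le2|b|_i,\qquad\eta|b-\pi b|_{ij}\le|b|_i. \tag{3.12}$$

Insert a free node $k$ with $V_k=\pi V_i$, of dimension $q-1$. Replace the edge $ij$ by edges $ik$ and $kj$ with the norms

$$\max\big(\eta|u_i-u_k|_{ij},\ |u_i|_i,\ |u_k|_i\big),\qquad\max\big(\eta\|(u_k,u_j)\|_{ij},\ |u_k|_i\big).$$

The weakened network has three properties.

1. It is $4K$-tame. Take $\varphi_k=\pi\varphi_i$ and use (3.2) and (3.12).
2. Every old field extends by $u_k=\pi u_i$, with its norm at most doubled. Hence the data are consistent with bound $2$, and within each cluster the new values of $\eta$ are at most $\eta_0$.
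3. A new field of norm $m$ has $\|u\|_{ij}\le2m/\eta(i,j)$ on each replaced edge.

Saturate the weakened network and restrict it to the nodes that are not top nodes. By induction the data extend to these nodes with norm at most $C(\log2n)^{2^{q-1}-1}$. Now regard all these nodes as terminals, and extend to each cluster separately by Lemma 3.3.

Before saturation, no edge of the weakened network joined different clusters. The extensions therefore fit together into a field of norm at most

$$m=C(\log2n)^{2^q-2}.$$

On the original network this field matches the data. It has norm at most $m$ on retained edges and at most $2m/\eta(i,j)$ on replaced ones. Average it over the partitions. By (3.11), the average has norm at most $Cm\log2n$ on every edge. ∎

### 3.4 Coarse-level matrices

**Theorem 3.2.** *Let $\mathcal C$ be subadditive, and let $A$ be $r$-local in $\mathcal C$ with $n$ nodes. The Schur complement $A_T$ of $A$ onto any set $T$ of nodes is $s$-pairwise with $s=C(\log2n)^{2^{q+1}-1}$, where $C$ depends only on $q,r,K$.*

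*Proof.* We may assume $|T|\ge2$. We may also assume that the elements $Q_e$ are definite and cover all nodes. Otherwise add small definite one-node forms and pass to the limit, using that the cone of pairwise matrices is closed.

Let $X,Y$ be positive semidefinite matrices on $T$ whose principal submatrices satisfy $X_I\le Y_I$ for every pair $I$ of nodes. We first show that

$$\langle A_T,X\rangle\le\tfrac s2\langle A_T,Y\rangle. \tag{3.13}$$

For each $I$ there is a contraction $U_I$ such that $X^{1/2}$ and $Y^{1/2}U_I$ have the same rows in $I$. Let $g$ be a standard Gaussian vector, and let $\mathcal H$ be the energy-minimizing extension from $T$. The data $t=X^{1/2}g$ are matched on $I$ by the field $u^I=\mathcal HY^{1/2}U_Ig$.

Take any numbers $\ell_e>\mathbb E\,Q_e(\mathcal HY^{1/2}g)$. These expectations sum to $\langle A_T,Y\rangle$. Each $Q_e(u^I)$ is a semidefinite Gaussian quadratic form of mean at most $\ell_e$, so $\mathbb E\exp(Q_e(u^I)/4\ell_e)\le\sqrt2$. Hence

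$$\xi=\max_{e,I}Q_e(u^I)/\ell_e\qquad\text{satisfies}\qquad\mathbb E\,\xi\le C\log2n.$$

By Lemma 3.1 the network with norms $(Q_e/\ell_e)^{1/2}$ is tame, and $t$ is consistent in it with bound $\sqrt\xi$. Theorem 3.1 gives

$$A_T(t)\le C(\log2n)^{2^{q+1}-2}\,\xi\sum_e\ell_e.$$

Taking expectations, and letting the $\ell_e$ decrease to their lower bounds, proves (3.13).

Suppose now that no pairwise $B$ satisfies $A_T\le B\le sA_T$. By separation there are positive semidefinite $X,Y$, not both zero, such that

$$\langle B-A_T,X\rangle+\langle sA_T-B,Y\rangle\le0\qquad\text{for all pairwise }B.$$

This forces $X_I\le Y_I$ for all $I$, and $s\langle A_T,Y\rangle\le\langle A_T,X\rangle$. Together with (3.13) it gives $Y=0$, and then $X=0$, a contradiction. ∎

## 4. The Multi-Level Solver

### 4.1 Learning one level from test vectors

Theorem 3.2 does not say how to find the pairwise matrix. For a moderately conditioned matrix, an equally useful substitute can be computed. In Secs. 4.1 and 4.2 the constants depend only on $q$.

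**Theorem 4.1.** *Let $H$ be $s$-pairwise on $n$ nodes, with $R^{-1}I\le H\le I$ and $R\ge\max(2,s,\log2n)$. With $R^{O(1)}$ products by $H$ and $nR^{O(1)}$ other operations, one can construct a symmetric operator $B$ that is applied in $nR^{O(1)}$ operations and, with probability at least $1-(nR)^{-3}$, satisfies*

$$\tfrac12H\le B\le O\big(s\log^3(nR)\big)H.$$

*Proof.* Let $H\le B^*\le sH$ with $B^*$ pairwise. Let $d$ be a sufficiently large multiple of $\log(nR)$, and $\tau$ a sufficiently small multiple of $R^{-5}$.

Fix a $\tau$-net on the unit sphere of $\mathbb R^q$. A *point* $p$ is a node together with a net vector, and $f_p$ is that vector placed at that node. There are $nR^{O(1)}$ points. Round to the net the directions occurring in the linear forms of $B^*$. This gives

$$B^\circ=\sum hh^T,\qquad h=\alpha f_p-\beta f_{p'},\qquad\alpha,\beta\ge0.$$

At each node the squared coefficients sum to the trace of the diagonal block of $B^*$, which is at most $qs$. Consequently $\|B^\circ-B^*\|=O(\tau s)$.

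*One step.* Suppose we can draw Gaussian test vectors with covariances $X,Y>0$, where $\operatorname{tr}X+\operatorname{tr}Y=1$. We construct an operator $B$ with $\|B\|\le R^{O(1)}$ and

$$\langle B-H,X\rangle+\langle s_1H-B,Y\rangle\ge-\frac1{4R},\qquad s_1=O(d^3s). \tag{4.1}$$

Draw $d$ test vectors for $Y$, and let $\tilde Y$ be their empirical covariance. By Gaussian concentration, $\tilde Y(h)$ is within a factor $2$ of $Y(h)$ for all $h$ supported on two nodes. The failure probability can be made any fixed negative power of $nR$.

The values of $f_p$ on the test vectors, divided by $\sqrt d$, form a vector $\nu_py_p\in\mathbb R^d$ with $|y_p|=1$. For $\theta=\tau,2\tau,4\tau,\dots$, up to the first value exceeding $2$, and for $j=0,\dots,d$, partition $\mathbb R^d$ into cubes of side $(d+1)\theta$ shifted by $j\theta(1,\dots,1)$. Two vectors at distance less than $\theta$ share a cube for some $j$, because each coordinate rules out at most one $j$ (cf. [7]).

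For each partition and each point $p$, define the interpolation error

$$g_p=f_p-\nu_p\,\frac{\sum\nu_{p'}f_{p'}}{\sum\nu_{p'}^2},$$

where the sums run over the points whose $y_{p'}$ lies in the cube of $y_p$. The *candidates* are all the $f_p$ and all the $g_p$.

For one partition, $(g_p^Tx)_p$ is an orthogonal projection of $(f_p^Tx)_p$. So the sum of $gg^T$ over any set of candidates has norm $R^{O(1)}$, and it can be applied in $nR^{O(1)}$ operations. Also, $g_p/\nu_p$ is a convex combination of the two-node vectors $f_p/\nu_p-f_{p'}/\nu_{p'}$. Therefore

$$Y(g_p)\le2\nu_p^2(d+1)^3\theta^2. \tag{4.2}$$

Consider a term $h$ of $B^\circ$, ordered so that $\mu=\beta\nu_{p'}\le\alpha\nu_p$. Then

$$\tilde Y(h)\ge(\alpha\nu_p-\mu)^2+\mu^2|y_p-y_{p'}|^2.$$

Choose a partition with $\theta\le\max(\tau,2|y_p-y_{p'}|)$ that keeps $p$ and $p'$ together. In that partition,

$$h=(\alpha-\mu/\nu_p)f_p+(\mu/\nu_p)g_p-\beta g_{p'}.$$

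Bound $hh^T$ by three times the sum of the three squares, sum over $h$, and use (4.2). We obtain weights $0\le\omega_g\le3qs$ on the candidates such that

$$B^\circ\le\sum\omega_g\,gg^T,\qquad\sum\omega_gY(g)\le O(d^3)\big(s\langle H,Y\rangle+\tau s\big). \tag{4.3}$$

The algorithm does not need these weights. With $d$ fresh test vectors for each of $X$ and $Y$, it estimates every $X(g)$ and $Y(g)$ within a factor $2$. It selects $g$ when the first estimate is at least $8$ times the second. Selected candidates have $X(g)\ge2Y(g)$, and the others have $X(g)\le32Y(g)$.

Put $B=6qs\sum_{\rm selected}gg^T$. Then

$$\langle B,X-Y\rangle\ge\sum_{\rm selected}\omega_gX(g)\ge\langle B^\circ,X\rangle-32\sum\omega_gY(g).$$

By (4.3) and the choice of $\tau$, this proves (4.1).

*Averaging the steps.* We use the matrix multiplicative weights inequality [1]. Let $M_1,\dots,M_T$ be symmetric of order $k$, with $\|M_t\|\le\rho$, and let $0<\zeta\le1/\rho$. Let $Z_t$ be $\exp(-\zeta\sum_{j<t}M_j)$ normalized to trace $1$. Then

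$$\lambda_{\min}\Big(\frac1T\sum M_t\Big)\ge\frac1T\sum\langle M_t,Z_t\rangle-\zeta\rho^2-\frac{\log k}{\zeta T}.$$

At step $t$ write $Z_t=\operatorname{diag}(X,Y)$, construct $B_t$ as above, and set $M_t=\operatorname{diag}(B_t-H,\ s_1H-B_t)$. Here $\rho=R^{O(1)}$. Take $\zeta=1/(8R\rho^2)$ and $T=\lceil8R\log(2nq)/\zeta\rceil$. The average $B$ of the $B_t$ satisfies

$$H-\frac1{2R}I\le B\le s_1H+\frac1{2R}I,$$

which gives the stated bounds.

The test vectors are obtained by applying to Gaussian vectors a Taylor polynomial of degree $R^{O(1)}$ for the square root of the exponential. This reproduces the covariance within a factor $1.1$, which the factors $2$ above absorb. The normalization of $Z_t$ is not needed, since the construction is unchanged when $X$ and $Y$ are scaled together. ∎

### 4.2 The cycle

**Theorem 4.2.** *Let $\kappa^{-1}I\le A\le I$ with $\kappa\ge2$, and suppose $A(A+\lambda I)^{-1}$ is $s$-pairwise for every $0<\lambda\le1$. If a product by $A$ costs $N\ge n$ operations, then $Ax=b$ can be solved to accuracy $\varepsilon$, with probability at least $1-1/(2n)$, within the bound (2.2) with $\sigma=2+s\log(n\kappa)$.*

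*Proof.* Choose $\log R=\sqrt{\log\kappa\log\sigma}+2\log\sigma$, and put $\lambda_k=R^{-k}$ and $G_k=(A+\lambda_kI)^{-1}$. We construct symmetric linear operators $\tilde G_k$ with

$$(1-1/R)G_k\le\tilde G_k\le G_k. \tag{4.4}$$

It suffices to find a symmetric $Z$ with $G_k/c\le Z\le G_k$. Then $\lceil c\log R\rceil$ steps of Richardson's iteration, preconditioned by $Z$ and started from zero, define such a $\tilde G_k$. For $k=0$ take $Z=I/2$.

Given $\tilde G_k$, drop the index $k$ and put $\gamma=\lambda_k-\lambda_{k+1}$. The matrix

$$H=I-\gamma G=(1-1/R)\,AG+I/R$$

is $s$-pairwise and lies between $I/R$ and $I$. It links the two levels through

$$G_{k+1}=G+\gamma\,GH^{-1}G. \tag{4.5}$$

The operator $\tilde H=I-\gamma\tilde G$ satisfies $H\le\tilde H\le2H$ and $\tilde H\le I$, so it is $2s$-pairwise. Apply Theorem 4.1 to $\tilde H$, and approximate the inverse of the resulting $B$ within a factor $2$ by a polynomial of degree $R^{O(1)}$. This gives an operator $\Psi$, applied in $nR^{O(1)}$ operations, with

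$$\sigma^{-O(1)}H^{-1}\le\Psi\le2H^{-1}.$$

By (4.4) and $\gamma\|G\|\le1$,

$$\gamma\,|H^{-1/2}(G-\tilde G)x|^2\le R^{-1}x^TGx.$$

Hence replacing $G$ by $\tilde G$ on the right of (4.5) changes it by at most an absolute constant factor. A constant multiple of $\tilde G+\gamma\tilde G\Psi\tilde G$ therefore serves as $Z$ on level $k+1$, with $c=\sigma^{O(1)}$.

One application of this $Z$ uses $\tilde G_k$ twice. The cost $W_k$ of applying $\tilde G_k$ thus obeys

$$W_{k+1}\le\sigma^{O(1)}\big(W_k+NR^{O(1)}\big).$$

Setting up level $k+1$ costs $R^{O(1)}(W_k+N)$. For $L=\lceil\log\kappa/\log R\rceil$ we have $\frac14A^{-1}\le\tilde G_L\le A^{-1}$, so $O(\log(1/\varepsilon))$ preconditioned iterations finish the solution.

The total work is $NR^{O(1)}\sigma^{O(L)}\log(1/\varepsilon)$, which is (2.2). Since $L\le R$, the failure probabilities add up to at most $1/(2n)$. ∎

### 4.3 Proof of Theorem 2.1(i)

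Change coordinates at each node so that $rs_0D=I$. Then $(rs_0\kappa)^{-1}I\le A\le I$. It remains to verify the pairwise hypothesis of Theorem 4.2. We use the identity

$$\lambda\,y^TA(A+\lambda I)^{-1}y=\min_x\big\{A(x)+\lambda|x-y|^2\big\}. \tag{4.6}$$

Let $Q$ be an element of $A_0$ and $i$ one of its nodes. Write it as $Q(x_i,z)$, and put $Q^+(v)=Q(v,0)$ and $Q^-(v)=\min_zQ(v,z)$. The two-node form

$$2\min_z\{Q(x_i,z)+Q(y_i,z)\}=Q^-(x_i+y_i)+Q^+(x_i-y_i)$$

belongs to $\mathcal C$. Add all these forms to $A_0(x)$, each with weight $\mu=\lambda rs_0$, and call the result $\hat A(x,y)$. It is $\max(r,2)$-local in $\mathcal C$ on $2n$ nodes.

The forms $Q^+$ sum to the block diagonal $D_0$ of $A_0$. The values $Q^-(x_i)$ sum to at most $rA_0(x)$. Moreover,

$$Q^-(x_i+y_i)\le8Q^-(x_i)+2Q^+(x_i-y_i).$$

Therefore

$$A_0(x)+\mu D_0(x-y)\le\hat A(x,y)\le(1+8r\mu)A_0(x)+3\mu D_0(x-y).$$

Since $D_0\le D\le s_0D_0$, the form $\hat A$ is within a factor $O(s_0^2)$ of the form minimized in (4.6). Apply Theorem 3.2 to $\hat A$, with $T$ the set of $y$-nodes. It shows that $A(A+\lambda I)^{-1}$ is $s$-pairwise with $s=s_0^2(\log2n)^{O(1)}$, uniformly for $0<\lambda\le1$. Theorem 4.2 now gives (2.2). ∎

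## 5. Classes That Are Not Subadditive

We now prove Theorem 2.1(ii). A violation of (2.1) is first turned into an element that adds and subtracts.

**Lemma 5.1.** *If $\mathcal C$ is not subadditive, then for every $K$ there is a four-node form $P\in\mathcal C$ such that, in suitable coordinates of $\mathbb R^q$,*

$$0\le P(x)-|x_{00}-x_{01}-x_{10}+x_{11}|^2\le4\sum_{a,b}F'(x_{ab}). \tag{5.1}$$

*Here $F'$ is diagonal, $0\le F'\le2I$, and $F'_{11}\le1/K$.*

*Proof.* Take $Q,i,Y,Z$ violating (2.1), and eliminate all other nodes. Write $Q=Q(x,y,z)$, with $x$ the value at $i$ and $y,z$ the values on $Y,Z$. Put

$$F=S(i,Y\cup Z),\qquad F'=S(i,Y)+S(i,Z)\le2F.$$

Adding a small definite form at $i$ preserves the violation and makes $F$ definite. Choose coordinates in which $F=I$ and $F'$ is diagonal, with its least entry first. Then $F'_{11}\le1/K$. Define

$$P(x)=4\min_{y_0,y_1,z_0,z_1}\ \sum_{a,b\in\{0,1\}}Q(x_{ab},y_a,z_b).$$

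Use the orthogonal transform $\hat x_{\alpha\beta}=\frac12\sum_{a,b}(-1)^{\alpha a+\beta b}x_{ab}$. The array $(y_a)$ has only the components $00$ and $10$, and $(z_b)$ has only $00$ and $01$. Thus

$$\tfrac14P=S(i,\emptyset)(\hat x_{00})+S(i,Z)(\hat x_{10})+S(i,Y)(\hat x_{01})+F(\hat x_{11}).$$

Each of the first three matrices is at most $F'$, which gives (5.1). ∎

*Proof of Theorem 2.1(ii).* Compute each nonzero row $m^Tx$ of $Mx$ by additions and subtractions, using binary expansions of its entries and a separate set of auxiliary variables. Altogether $O(N\log N)$ instructions $z=z'\pm z''$ are needed.

For one row, let $r_j$ be the residuals of its instructions and let $z_*$ be its output variable. For fixed $x$, the $r_j$ are free coordinates for the auxiliary variables, and

$$z_*=m^Tx+\sum c_jr_j.$$

The multipliers $c_j$ are bounded by $N^{O(1)}$ and are found by one backward pass. With $w=1+\sum c_j^2$,

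$$\min\ w\Big(z_*^2+\sum r_j^2\Big)=(m^Tx)^2.$$

Sum the expressions being minimized over all rows. The result is a scalar matrix $\hat M$ whose Schur complement onto $x$ is $M^TM$. Its eigenvalues lie between $N^{-O(1)}$ and $N^{O(1)}$. For the lower bound, note that $\hat M$ controls $Mx$ and all the $r_j$, and that each auxiliary variable is a polynomially bounded combination of $x$ and the $r_j$.

Every term of $\hat M$ has the form $w(x_{00}-x_{01}-x_{10}+x_{11})^2$, with some arguments possibly equal or clamped. Give each variable a node and replace each term by $wP$. By (5.1), the assembled matrix satisfies

$$\hat M\otimes I\le A\le\hat M\otimes I+\Lambda\,I\otimes F',\qquad\Lambda\le N^{O(1)}.$$

It is $4$-local in $\mathcal C$, and $\kappa(A)\le N^{O(1)}$.

Choose $K=N^{O(1)}$, depending only on $N$ and $c$, so large that $\Lambda/K\le\lambda_{\min}(\hat M)$. Both bounds on $A$ decouple into the $q$ components. Hence the block of $A^{-1}$ on the first components lies between $\frac12\hat M^{-1}$ and $\hat M^{-1}$. Its sub-block on the original unknowns lies between $\frac12(M^TM)^{-1}$ and $(M^TM)^{-1}$.

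Place a residual $b'$ of the system $M^TMx=b$ in these components, solve with $A$, and read off the same components as a correction. An exact solve at least halves the error in the $M^TM$ norm. Since $A\ge\hat M\otimes I$, a solve to accuracy $\frac14$ adds at most $\frac14\|b'\|_{(M^TM)^{-1}}$ to it. Each solve therefore multiplies the error by at most $\frac34$. ∎

## 6. Concluding Remarks

### 6.1 Role of geometry

A closed class allows its elements to be placed anywhere. Theorem 2.1(i) thus says that subadditive equations need no geometric origin. Part (ii) does not say that a given discretization outside these classes is hard. It says that an almost linear solver for all polynomially conditioned systems of such a class would yield one for general sparse systems. Short of that, a fast method must use more than membership in the class, for example the arrangement of the elements or bounds on their weights.

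### 6.2 Relation to the usual cycles

The levels of Sec. 4 are frequency bands, and each keeps all the nodes. The method is not a Galerkin V-cycle. Its level operators are, however, sums of squared interpolation errors over aggregates chosen from test vectors, much like the left side of the basic condition [5, (4.4)]. The constants are large, and rounding errors have not been analyzed.

### 6.3 What remains open

We do not know whether the factor $N^{o(1)}$ in part (i) can always be made polylogarithmic. In part (ii), the element $P$ is supplied for each problem size, and the proof does not bound the number of generating elements condensed into it. A classification that charges for each of those elements separately would be finer than the one proved here.

## References

[1] S. Arora and S. Kale: A combinatorial, primal-dual approach to semidefinite programs. *J. ACM* **63** (2016), Article 12.

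[2] K.A. Baker and A.F. Pixley: Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.* **143** (1975), 165–174.

[3] Y. Bartal: Probabilistic approximation of metric spaces and its algorithmic applications. *Proc. FOCS* 1996, 184–193.

[4] E.G. Boman, D. Chen, O. Parekh and S. Toledo: On factor width and symmetric H-matrices. *Linear Algebra Appl.* **405** (2005), 239–248.

[5] A. Brandt: Algebraic multigrid theory: the symmetric case. *Appl. Math. Comput.* **19** (1986), 23–56.

[6] A. Brandt, J. Brannick, K. Kahl and I. Livshits: Bootstrap AMG. *SIAM J. Sci. Comput.* **33** (2011), 612–632.

[7] T.M. Chan: Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.* **20** (1998), 359–373.

[8] S.I. Daitch and D.A. Spielman: Faster approximate lossy generalized flow via interior point algorithms. *Proc. STOC* 2008, 451–460.

[9] M. Ding, R. Kyng, M. Probst Gutenberg and P. Zhang: Hardness results for Laplacians of simplicial complexes via sparse-linear equation complete gadgets. arXiv:2202.05011.

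[10] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford and K. Tian: Structured semidefinite programming for recovering structured preconditioners. *Proc. NeurIPS* 2023.

[11] P. Jeavons, D. Cohen and M.C. Cooper: Constraints, consistency and closure. *Artificial Intelligence* **101** (1998), 251–265.

[12] W.B. Johnson and J. Lindenstrauss: Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* **26** (1984), 189–206.

[13] R. Kyng, Y.T. Lee, R. Peng, S. Sachdeva and D.A. Spielman: Sparsified Cholesky and multigrid solvers for connection Laplacians. *Proc. STOC* 2016. arXiv:1512.01892.

[14] R. Kyng and P. Zhang: Hardness results for structured linear systems. *Proc. FOCS* 2017. arXiv:1705.02944.

[15] J.R. Lee and A. Naor: Extending Lipschitz functions via random metric partitions. *Invent. Math.* **160** (2005), 59–95.

[16] R. Peng and D.A. Spielman: An efficient parallel solver for SDD linear systems. *Proc. STOC* 2014. arXiv:1311.3286.

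[17] D.A. Spielman and S.-H. Teng: Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.* **35** (2014), 835–885.

[18] J. Thapper and S. Živný: The complexity of finite-valued CSPs. *J. ACM* **63** (2016), Article 37.
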